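\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\cK}{\mathcal K}
\newcommand{\cX}{\mathcal X}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\intr}{int}

\title{Asynchronous Parallel Optimization with Nonconvex Coupling Constraints:\\ Feasibility, Impossibility, and Optimal Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asynchronous block methods stay feasible because their feasible set is a Cartesian product. We study what can be achieved when smooth, possibly nonconvex constraints couple the blocks, each worker writes only its own block, and workers may be arbitrarily slow or stop. We first show that exact convergence requires the product structure: on any other convex body, no method is both always feasible and convergent when one worker stops. We then give a method that is feasible under every schedule, never waits, and reaches approximate stationarity. With tolerance $\epsilon$ on the residual and $\eta$ on complementarity, it needs $O(\epsilon^{-2}+\epsilon^{-1}\eta^{-1})$ rounds, whatever the delays and the number of workers. If $t$ workers stall, the others reach stationarity in their own blocks at an extra factor $\sqrt{t+1}$, times a logarithm when $t$ is unknown. For $\eta=O(\epsilon)$, a matching lower bound shows that the dependence on $\epsilon$, $\eta$ and $t$ is optimal, even among methods that know the whole problem in advance.
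\end{abstract}

\section{Introduction}

The subject of this paper is the asynchronous solution of
\begin{equation}\label{P}\tag{P}
\begin{array}{rl}
\displaystyle\min_{x=(x_1,\dots,x_N)} & F(x)\triangleq f(x)+\sum_{i=1}^N g_i(x_i)\\[2pt]
\text{s.t.} & x_i\in\cX_i,\quad i=1,\dots,N,\\[2pt]
& c_j(x)\le0,\quad j=1,\dots,m,
\end{array}
\end{equation}
where $f$ and the $c_j$ are smooth and possibly nonconvex, while the $g_i$ and $\cX_i$ are convex. Each $c_j$ may depend on \emph{all} the blocks. We denote the feasible set by $\cK$.

Such constraints describe shared resources, for instance an interference limit or the capacity of a link. In these applications $x_i$ is a setting in use at worker $i$, and only that worker can change it. The vector $x$ of current settings must lie in $\cK$ at every moment, although it changes one block at a time and in an order that nobody controls.

Cannelli, Facchinei, Kungurtsev and Scutari \cite{CFKS} gave the first asynchronous method that handles nonconvex constraints through strongly convex subproblems. Their constraints are private: each involves a single block. As a result, their method has two valuable properties. Its iterates are feasible regardless of timing. Moreover, if a worker stops, the others are running the same method on a smaller problem, and so still converge in their own blocks.

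With coupling constraints, two moves that are separately feasible may be jointly infeasible. Block descent can also stall: when $-x_1-2x_2$ is minimized over $\{x\in[0,1]^2:x_1+x_2\le1\}$, every point with $x_1+x_2=1$ is optimal in each block. We ask how much of the theory in \cite{CFKS} survives, and at what cost.

\medskip\noindent\textbf{Major contributions.}

\smallskip\noindent 1. \emph{Exact convergence requires a product set.} A convex body admits methods with both properties above if and only if it is a Cartesian product (Theorem~\ref{thm:product}). On every other convex body, even projecting a known point to accuracy $\eta$ can take $\Omega(1/\eta)$ writes, in executions where no worker actually stops. The restriction to private constraints is therefore necessary, and is not an artifact of the analysis.

\smallskip\noindent 2. \emph{A feasible asynchronous method for \eqref{P}.} Both properties can be kept if a fixed tolerance is allowed. Our method evaluates derivatives only at feasible points and is built from strongly convex block subproblems. It needs no delay bound, no probabilistic assumption and no constraint qualification. It finds approximate Fritz John points, which are approximate KKT points under the qualification assumed in \cite{CFKS}.

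\smallskip\noindent 3. \emph{A complexity bound free of delays.} Let $L$ bound the curvature of the data, $G$ the gradients of the constraints, and $\Delta$ the initial optimality gap. Every group consisting of all but $t$ workers reaches stationarity in its own blocks within
\[
O\!\left(\sqrt{t+1}\,\log(t+2)\left(\frac{L\Delta}{\epsilon^2}+\frac{G\Delta}{\epsilon\eta}\right)\right)
\]
of its own rounds, whatever the timing of the other $t$ workers (Theorem~\ref{thm:main}). This holds for all groups at once. The logarithm disappears if $t$ is known. If a worker reports one subproblem solution at a time, instead of its whole block model, there is a further factor $O(m\log(1/\epsilon))$.

\smallskip\noindent 4. \emph{A matching lower bound.} Every feasible method that tolerates $t\ge1$ stopped workers needs $\Omega(\sqrt t\,G\Delta/(\epsilon\eta))$ rounds in the worst case (Theorem~\ref{thm:lower}). The bound assumes no oracle model and no particular form of the update.

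\medskip\noindent\textbf{Related work.} To our knowledge, no earlier asynchronous method for \eqref{P} guarantees both feasibility at all times and a complexity bound.

\smallskip\noindent$\bullet$ \emph{Asynchronous methods.} The classical theory of asynchronous gradient projection \cite{BT} and its modern refinements \cite{LW,SHY,CCT} treat unconstrained or block-separable problems. Linear coupling constraints in convex problems can be handled by updating pairs of blocks \cite{Reddi}. Asynchronous primal-dual methods allow more general constraints \cite{Farina,HH}, but their iterates may violate them.

\smallskip\noindent$\bullet$ \emph{Feasible methods and decomposition.} Inner convex approximation \cite{SFL} and barrier methods \cite{WMJ,Pan} handle coupling constraints with synchronized iterations. Feasible Gauss--Seidel schemes reach generalized Nash equilibria \cite{FPS}, which need not be KKT points.

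Several ingredients of our method are classical. The search direction is of Topkis--Veinott type \cite{TV}; see \cite{LM} for a recent rate for the Fritz John residual. Workers respond to prices as in Dantzig--Wolfe decomposition \cite{DW}, and prices follow the center-of-gravity method \cite{Levin}. Xu \cite{Xu} used dual cutting planes to obtain nearly unconstrained rates under a few convex constraints. Asynchronous cutting-plane models appear in \cite{IMO}, and outdated computations are discarded in \cite{TR}. What we add is a way to execute joint moves through uncoordinated single-block writes at the optimal rate.

\smallskip\noindent$\bullet$ \emph{Fault tolerance.} Reserving slack for unfinished operations is the idea of escrow transactions \cite{ONeil}. Bailis et al.\ \cite{Bailis} characterize the database invariants that can be kept without coordination. Our lower bounds suspend a worker just before it writes, a device due to Burns and Lynch \cite{BL}. Unlike the impossibility of consensus \cite{FLP}, they remain valid when arbitrary auxiliary synchronization objects are available.

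\medskip\noindent\textbf{Notation.} Norms are Euclidean. We put $\cN=\{1,\dots,N\}$, $\cX=\prod_i\cX_i$, $g=\sum_i g_i$ and $c_0=f$. The gradient with respect to block $i$ is $\nabla_i$. The unit simplex indexed by $\{0,\dots,m\}$ is $\Sigma$, and $\Sigma_J$ is its face supported on $J$.

\section{Asynchronous Algorithmic Framework}\label{sec:alg}

Fix tolerances $\epsilon,\eta>0$.

\medskip\noindent\textbf{Assumption A (On Problem \eqref{P}).}
\begin{description}
\item[(A1)] Each $\cX_i\subseteq\R^{n_i}$ is closed and convex, and $g_i$ is convex and Lipschitz continuous on $\cX_i$.
\item[(A2)] The functions $c_0,\dots,c_m$ are $C^1$ near $\cX$, with $L$-Lipschitz gradients on $\cX$.
\item[(A3)] $\|\nabla c_j\|\le G$ on $\cX$ for $j\ge1$, and $\|\nabla f\|+\mathrm{Lip}(g)\le G_0$ on $\cK$, where $G_0\ge\max\{G,\epsilon\}$.
\item[(A4)] The starting point $x^0\in\cX$ satisfies $c_j(x^0)\le-\eta/4$ for $j\ge1$, and $F(x^0)-\inf_{\cK}F\le\Delta$.
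\end{description}
Some initial slack is indispensable: from the vertex of the cone $\{x_1\le2x_2,\ x_2\le2x_1\}$, no single-block move is feasible.

\medskip\noindent\textbf{Block subproblems.} For $z\in\cK$ and $d_i\in\cX_i-z_i$, define $v_i(d_i;z)\in\R^{m+1}$ by
\begin{align*}
v_{i0}(d_i;z)&=\nabla_i f(z)^Td_i+g_i(z_i+d_i)-g_i(z_i)+\tfrac L2\|d_i\|^2,\\
v_{ij}(d_i;z)&=\nabla_i c_j(z)^Td_i+\tfrac L2\|d_i\|^2,\qquad j=1,\dots,m.
\end{align*}
The best response of block $i$ to a \emph{price} $\mu\in\Sigma$, and its value, are
\begin{equation}\label{eq:br}
\hat d_i(z,\mu)=\argmin_{d_i\in\cX_i-z_i}\mu^Tv_i(d_i;z),\qquad
q_i(z,\mu)=\min_{d_i\in\cX_i-z_i}\mu^Tv_i(d_i;z).
\end{equation}
For $S\subseteq\cN$, the stationarity residual is $M_S(z,\mu)=L\,(\hat d_i(z,\mu))_{i\in S}$.

\begin{definition}\label{def:stat}
A point $x\in\cK$ is \emph{$(\epsilon,\eta)$-stationary for $S$} if there is $\mu\in\Sigma$ such that $\|M_S(x,\mu)\|\le\epsilon$ and $\mu_j=0$ for every $j\ge1$ with $c_j(x)<-\eta$.
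\end{definition}
These are the approximate Fritz John conditions for \eqref{P} with the blocks outside $S$ held fixed. If $g=0$ and $\cX$ is the whole space, then $M_S(x,\mu)=-\sum_{j=0}^m\mu_j\nabla_Sc_j(x)$.

\medskip\noindent\textbf{The ledger.} Besides $x$, the workers share one record, called the \emph{ledger}. It contains a target $z$, an epoch counter $e$, an index set $J$, a price $\mu\in\Sigma_J$, and, for each worker, a set $\cO_i$ of offered moves and an integer label $\kappa_i\ge0$. The offers define the concave function
\[
Q(\nu)=\sum_{i=1}^N\ \min_{d_i\in\cO_i}\nu^Tv_i(d_i;z).
\]
The parameters of the method are
\[
R=\min\Big\{\frac{\epsilon}{2L},\frac{\eta}{4G}\Big\},\qquad \tau=\frac{\epsilon^2}{16L},
\]
together with radii satisfying
\begin{equation}\label{eq:radii}
\frac R2\ge r_1\ge\dots\ge r_N>0,\qquad \sum_{k=1}^Nr_k^2\le R^2.
\end{equation}
The default choice is
\begin{equation}\label{eq:default}
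r_k=\frac{R}{2\sqrt k\,\log_2(2k)}.
\end{equation}
It satisfies \eqref{eq:radii}, because the indices $2^a\le k<2^{a+1}$ contribute at most $R^2/(4(a+1)^2)$ to the sum. We call the resulting method AsySAFE.

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Algorithm 1 (AsySAFE)}

\smallskip
\textbf{Initialization:} $x=z=x^0$, $e=0$, all $\kappa_i=0$; call \textsc{Open}.

\smallskip
\textsc{Open}: set $e\leftarrow e+1$, $J\leftarrow\{0\}\cup\{j\ge1:c_j(z)>-\eta/2\}$, and all $\cO_i\leftarrow\{0\}$. Let $\mu$ be the centroid of $\Sigma_J$.

\smallskip
\textbf{Worker $i$ repeats the following pass:}
\begin{description}\setlength{\itemsep}{0pt}
\item[(S.1)] Read a private copy $(\bar e,\bar z,\bar\mu)$ of $(e,z,\mu)$.
\item[(S.2)] Write $x_i\leftarrow\bar z_i$.
\item[(S.3)] Form $\cO=\{\hat d_i(\bar z,\bar\mu)\}$ (\emph{single offers}) or $\cO=\{\hat d_i(\bar z,\nu):\nu\in\Sigma\}$ (\emph{full offers}), and call \textsc{Submit}.
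\end{description}

\textsc{Submit} (one atomic operation on the ledger):
\begin{description}\setlength{\itemsep}{0pt}
\item[(L.1)] If $\bar z_i=z_i$, set $\kappa_i\leftarrow0$.
\item[(L.2)] If $\bar e\ne e$, return. Otherwise set $\cO_i\leftarrow\cO_i\cup\cO$.
\item[(L.3)] \emph{Transaction.} If $\max_{\Sigma_J}Q\le-\tau$, choose $d\in\prod_l\conv\cO_l$ with
\begin{equation}\label{eq:dir}
\textstyle\sum_{l=1}^N v_{lj}(d_l;z)\le-\tau\quad\text{for all }j\in J.
\end{equation}
Let the \emph{slot} $k$ be the least positive integer not in $\{\kappa_1,\dots,\kappa_N\}$, and put $s=\min\{1/2,\ r_k/\|d\|\}\,d$. Set $z\leftarrow z+s$, and $\kappa_l\leftarrow k$ for every $l$ with $s_l\neq0$. Call \textsc{Open} and return.
\item[(L.4)] \emph{Price change.} If $Q(\mu)<-2\tau$, replace $\mu$ by the centroid of $\{\nu\in\Sigma_J:Q(\nu)\ge-2\tau\}$.
\end{description}
\end{minipage}}
\end{center}

\noindent\textbf{Discussion on Algorithm 1.}

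\smallskip\noindent 1. \emph{On transactions and slots.} A transaction takes place as soon as the offers received so far can be combined to decrease the objective and all nearly active constraints. It changes only the target. Each participant carries out its part later, if ever, and until it reports back the transaction occupies a slot. The radii are square-summable, so all unfinished moves together fit inside the slack. Taking the least free slot ensures that $t$ stalled workers cannot block all of the $t+1$ largest radii.

\smallskip\noindent 2. \emph{On the offers.} A single offer costs one strongly convex problem in one block. The test in (L.3) is then a linear program, and (L.4) takes place in dimension at most $m$. This variant is intended for small $m$. A full offer amounts to transmitting the block model $v_i$. In that variant the centroid is not needed, and (L.4) may post a maximizer of $Q$. If $g_i=0$ and $\cX_i=\R^{n_i}$, a full offer enters $Q$ only through the Gram matrix of $\nabla_ic_0(z),\dots,\nabla_ic_m(z)$.

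\smallskip\noindent 3. \emph{On the ledger.} The ledger may reside on a server. It can also be maintained by the workers without locks or a leader, since compare-and-swap implements every sequential object in a wait-free manner \cite{Herlihy}. We count an operation on such an object as one step, in the upper and lower bounds alike.

\section{AsySAFE: Model of Asynchrony}\label{sec:model}

The following model covers Algorithm 1 and every method to which our lower bounds apply.

A \emph{method} assigns a deterministic program to each worker. In one \emph{step}, worker $i$ performs any local computation, followed by at most one shared operation. That operation reads a block, writes $x_i$, or acts atomically on an auxiliary shared object. Auxiliary objects are arbitrary, except that they cannot modify $x$. The next step of a worker is determined by its private state. If that step is a write, we call the write \emph{pending}. Steps of other workers cannot alter or cancel it.

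A \emph{schedule} is an infinite sequence in $\cN$ that says who takes each step. It determines an \emph{execution}. A worker is \emph{live} if it appears infinitely often, and \emph{stopped} otherwise. A method is \emph{feasible} if $x\in\cK$ after every step of every execution.

Time is measured at the pace of the workers concerned. Given a nonempty $S\subseteq\cN$, divide an execution of Algorithm 1 into consecutive \emph{$S$-rounds}. A round ends as soon as every worker in $S$ has begun and finished a pass within it.

\subsection{Examples and special cases}

\textbf{1. Shared memory with block locks.} One way to enforce Assumption C3 of \cite{CFKS} is to let a core lock the block it updates. Worker $i$ then stands for the current holder of lock $i$, and no other core can revoke its write.

\smallskip\noindent\textbf{2. Message passing.} Block $x_i$ is stored and applied at node $i$, and (S.1) and (S.3) are exchanges with a server. Messages may take arbitrarily long.

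\smallskip\noindent\textbf{3. Random and dependent delays.} Our guarantees hold for each schedule. They therefore hold surely under any law on schedules, including laws in which delays depend on the block and on the history, as advocated in \cite{CFKS}.

\smallskip\noindent\textbf{4. Heterogeneous workers.} If a pass of worker $i$ takes time at most $h_i$, then an $S$-round takes time at most $2\max_{i\in S}h_i$. The speeds of workers outside $S$ play no role.

\section{AsySAFE: Convergence Results}\label{sec:conv}

\begin{theorem}\label{thm:main}
Let Assumption A and \eqref{eq:radii} hold. In every execution of Algorithm 1:
\begin{enumerate}
\item[(a)] Both $x$ and $z$ belong to $\cK$ at all times.
\item[(b)] Let $S\subseteq\cN$ be nonempty, $t=N-|S|$, and
\[
B_t=\frac{16\Delta}{\epsilon\,r_{t+1}},\qquad \Gamma=5m\ln\frac{3G_0}{\epsilon}.
\]
The number of $S$-rounds at whose end $x$ is not $(\epsilon,\eta)$-stationary for $S$ is at most $B_t$ with full offers, and at most $(B_t+1)(\Gamma+1)$ with single offers.
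\item[(c)] The vector $x$ changes finitely many times, and its final value is $(\epsilon,\eta)$-stationary for the set of live workers.
\end{enumerate}
\end{theorem}
\begin{proof}See Section~\ref{app:main}.\end{proof}

With the default radii \eqref{eq:default},
\begin{equation}\label{eq:Bt}
B_t=64\sqrt{t+1}\,\log_2(2t+2)\,\max\Big\{\frac{L\Delta}{\epsilon^2},\frac{2G\Delta}{\epsilon\eta}\Big\}.
\end{equation}
The method knows neither $S$ nor $t$. If $t$ is fixed in advance, one may instead take
\begin{equation}\label{eq:known}
r_k=\frac{R}{2\sqrt{t+1}}\quad(k\le t+1),\qquad r_k=\frac{R}{2\sqrt N}\quad(k>t+1),
\end{equation}
which removes the logarithm from \eqref{eq:Bt}.

\medskip\noindent\emph{Linear speedup.} Take $S=\cN$, full offers and $\eta=2G\epsilon/L$. The bound is then $64L\Delta/\epsilon^2$ rounds, and a round requires from each worker only the derivatives in its own block. A single first-order processor needs $\Omega(L\Delta/\epsilon^2)$ full gradients in the worst case, even without constraints \cite{CDHS}. So if derivative evaluations dominate the cost and split evenly among the blocks, the speedup is linear for every $N$. The order in $\epsilon$ is the one in \cite{CFKS} for private constraints, where the tolerance refers to the squared residual. The maximum delay, the selection probabilities and $N$, which all appear there, do not appear here.

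\medskip
To pass to KKT points, recall that the Mangasarian--Fromovitz constraint qualification (MFCQ) holds at $x\in\cK$ if no nonzero $\lambda\ge0$ supported on the active constraints satisfies $0\in\sum_{j\ge1}\lambda_j\nabla c_j(x)+N_{\cX}(x)$.

We also consider a \emph{restarted} version of Algorithm 1. Whenever every worker has submitted, in the current epoch, its best response to the current price, the ledger records $z$, halves $\epsilon$ and $\eta$, recomputes its parameters, and calls \textsc{Open}.

\begin{corollary}\label{cor:kkt}
Suppose in addition that $\cK$ is compact and that MFCQ holds on $\cK$.
\begin{enumerate}
\item[(a)] There is $\sigma>0$ with the following property. If $\epsilon,\eta\le\sigma$ and $x$ is $(\epsilon,\eta)$-stationary for $\cN$, then some $\lambda\in\R^m_+$ satisfies
\[
L\,\Big\|x-\mathrm{prox}_{(g+\iota_{\cX})/L}\Big(x-\tfrac1L\big(\nabla f(x)+\textstyle\sum_{j\ge1}\lambda_j\nabla c_j(x)\big)\Big)\Big\|\le\dfrac\epsilon\sigma,
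\qquad \displaystyle\sum_{j\ge1}\lambda_j|c_j(x)|\le\frac\eta\sigma,
\]
where $\iota_{\cX}$ is the indicator function of $\cX$.
\item[(b)] The restarted method is feasible. If all workers are live, it records infinitely many points, and every limit point of these is a KKT point of \eqref{P}.
\end{enumerate}
\end{corollary}
\begin{proof}See Section~\ref{app:kkt}.\end{proof}

If a worker stops, the restarted method eventually stays at a fixed positive tolerance. The next section shows that this cannot be avoided.

\section{Coupling Constraints: Lower Bounds}\label{sec:lower}

In this section every worker knows the entire problem, and local computation is free. The only difficulty is to move $x$ safely.

\medskip\noindent\textbf{Exact convergence.} Let $\cK$ be a convex body, that is, a compact convex set with nonempty interior, and consider minimizing $\|x-p\|^2$ over $\cK$. Call a method \emph{$\eta$-accurate} if, in every execution with at most one stopped worker, $x$ is within distance $\eta$ of the solution at arbitrarily late times. If a worker stops, ``the solution'' means the minimizer with that worker's block fixed at its final value.

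\begin{theorem}\label{thm:product}
Let $\cK\subset\R^{n_1}\times\dots\times\R^{n_N}$ be a convex body.
\begin{enumerate}
\item[(a)] If $\cK$ is a Cartesian product of sets in the $\R^{n_i}$, then for all $p$ and all $x^0\in\cK$ there is a feasible $0$-accurate method with one write per worker.
\item[(b)] Otherwise there are $x^0\in\intr\cK$ and $p\notin\cK$ for which no feasible method is $\eta$-accurate for all $\eta>0$. Moreover, let $D=\mathrm{dist}(p,\cK)$. In any execution of a feasible $\eta$-accurate method, some worker has made at least $D/(4\eta)-1$ writes by the time $x$ is within $\eta$ of the projection of $p$ onto $\cK$.
\end{enumerate}
\end{theorem}
\begin{proof}See Section~\ref{app:product}.\end{proof}

Thus coupling constraints exclude a cost of $O(\log(1/\eta))$, even for a perfectly conditioned quadratic. The cost is paid even when no worker stops, because the method must be prepared for one to do so.

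\medskip\noindent\textbf{Optimal complexity.} Call a method \emph{$t$-resilient} on an instance of \eqref{P} if it is feasible and, in every execution with at most $t$ stopped workers, $x$ is $(\epsilon,\eta)$-stationary for the live workers at arbitrarily late times. Algorithm 1 is $t$-resilient for every $t<N$.

A \emph{round-robin} schedule is a sequence of \emph{cycles}. In each cycle, every worker that has not yet stopped takes one step.

\begin{theorem}\label{thm:lower}
Let $t\ge1$, $\epsilon\le G/(50t)$, $\eta\le G^2/(4L)$ and $\Delta\ge300\,tG\epsilon/L$. There is an instance of \eqref{P} that satisfies Assumption A, has $2t+1$ scalar blocks, and has the following property. Every $t$-resilient method has a round-robin execution, with fewer than $t/2$ stopped workers, in which $x$ first becomes $(\epsilon,\eta)$-stationary for the live workers in a cycle numbered at least
\[
\frac{\sqrt t}{600}\cdot\frac{G\Delta}{\epsilon\eta}.
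\]
\end{theorem}
\begin{proof}See Section~\ref{app:lower}.\end{proof}

A pass of Algorithm 1 has three steps, so a round of the live workers lasts $O(1)$ cycles. Suppose that the parameters are as in Theorem~\ref{thm:lower} and that $\eta\le2G\epsilon/L$. Then Theorem~\ref{thm:main}, with full offers and the radii \eqref{eq:known}, matches the lower bound. The worst-case number of cycles needed by the best $t$-resilient method is therefore
\[
\Theta\!\left(\sqrt t\;\frac{G\Delta}{\epsilon\eta}\right).
\]

\section{Conclusions}

Coupling constraints rule out the combination of unconditional feasibility, tolerance of stopped workers and exact convergence that private constraints allow. At a fixed tolerance, however, general nonconvex inequality constraints can be handled asynchronously and feasibly in the order of time needed for unconstrained problems, and $t$ stalled workers cost a factor of order $\sqrt t$.

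The method relies on a shared ledger, whose operations we count as single steps. We have not determined whether the factor $\Gamma$ for single offers is necessary, nor the optimal dependence on $t$ when $\eta$ is much larger than $G\epsilon/L$.

\begin{thebibliography}{99}\small
\bibitem{Bailis} P. Bailis, A. Fekete, M. J. Franklin, A. Ghodsi, J. M. Hellerstein, I. Stoica. Coordination avoidance in database systems. \emph{Proc. VLDB Endow.} 8, 2014.
\bibitem{Beck} A. Beck. \emph{First-Order Methods in Optimization}. SIAM, 2017.
\bibitem{BT} D. P. Bertsekas, J. N. Tsitsiklis. \emph{Parallel and Distributed Computation: Numerical Methods}. Prentice Hall, 1989.
\bibitem{BL} J. E. Burns, N. A. Lynch. Bounds on shared memory for mutual exclusion. \emph{Inform. and Comput.} 107, 1993.
\bibitem{CFKS} L. Cannelli, F. Facchinei, V. Kungurtsev, G. Scutari. Asynchronous parallel algorithms for nonconvex optimization. \emph{Math. Program.} 184, 2020. arXiv:1607.04818.
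\bibitem{CDHS} Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.} 184, 2020.
\bibitem{CCT} Y. K. Cheung, R. Cole, Y. Tao. Fully asynchronous stochastic coordinate descent: a tight lower bound on the parallelism achieving linear speedup. \emph{Math. Program.} 190, 2021.
\bibitem{DW} G. B. Dantzig, P. Wolfe. Decomposition principle for linear programs. \emph{Oper. Res.} 8, 1960.
\bibitem{FPS} F. Facchinei, V. Piccialli, M. Sciandrone. Decomposition algorithms for generalized potential games. \emph{Comput. Optim. Appl.} 50, 2011.
\bibitem{Farina} F. Farina, A. Garulli, A. Giannitrapani, G. Notarstefano. A distributed asynchronous method of multipliers for constrained nonconvex optimization. \emph{Automatica} 103, 2019.
\bibitem{FLP} M. J. Fischer, N. A. Lynch, M. S. Paterson. Impossibility of distributed consensus with one faulty process. \emph{J. ACM} 32, 1985.
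\bibitem{Grunbaum} B. Gr\"unbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. \emph{Pacific J. Math.} 10, 1960.
\bibitem{HH} K. R. Hendrickson, M. T. Hale. Totally asynchronous primal-dual convex optimization in blocks. \emph{IEEE Trans. Control Netw. Syst.} 10, 2023.
\bibitem{Herlihy} M. Herlihy. Wait-free synchronization. \emph{ACM Trans. Program. Lang. Syst.} 13, 1991.
\bibitem{IMO} F. Iutzeler, J. Malick, W. de Oliveira. Asynchronous level bundle methods. \emph{Math. Program.} 184, 2020.
\bibitem{Levin} A. Yu. Levin. On an algorithm for the minimization of convex functions. \emph{Soviet Math. Dokl.} 6, 1965.
\bibitem{LM} D. Li, J. Milz. A feasible-direction-type method for nonconvex optimization with infeasible starts. arXiv:2610.38842, 2026.
\bibitem{LW} J. Liu, S. J. Wright. Asynchronous stochastic coordinate descent: parallelism and convergence properties. \emph{SIAM J. Optim.} 25, 2015.
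\bibitem{ONeil} P. E. O'Neil. The escrow transactional method. \emph{ACM Trans. Database Syst.} 11, 1986.
\bibitem{Pan} Z. Pan. Parallelizable interior-point ADMM for block-structured nonconvex programs. arXiv:2611.20483, 2026.
\bibitem{Reddi} S. J. Reddi, A. Hefny, C. Downey, A. Dubey, S. Sra. Large-scale randomized-coordinate descent methods with non-separable linear constraints. \emph{UAI}, 2015.
\bibitem{SFL} G. Scutari, F. Facchinei, L. Lampariello, P. Song. Parallel and distributed methods for nonconvex optimization, Part I: Theory. arXiv:1410.4754, 2014.
\bibitem{SHY} T. Sun, R. Hannah, W. Yin. Asynchronous coordinate descent under more realistic assumptions. \emph{NeurIPS}, 2017.
\bibitem{TV} D. M. Topkis, A. F. Veinott. On the convergence of some feasible direction algorithms for nonlinear programming. \emph{SIAM J. Control} 5, 1967.
\bibitem{TR} A. Tyurin, P. Richt\'arik. Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. \emph{NeurIPS}, 2023.
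\bibitem{WMJ} X. Wu, S. Magn\'usson, M. Johansson. Distributed safe resource allocation using barrier functions. \emph{Automatica} 153, 2023.
\bibitem{Xu} Y. Xu. First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems. \emph{SIAM J. Optim.} 32, 2022.
\end{thebibliography}

\section{Appendix}

\subsection{Preliminaries}

\textbf{1. Properties of the best response.} The objective in \eqref{eq:br} is $L$-strongly convex and vanishes at $d_i=0$. Together with A3, this gives, for $z\in\cK$ and $\mu\in\Sigma$,
\begin{equation}\label{eq:q}
q_i(z,\mu)\le-\frac L2\|\hat d_i(z,\mu)\|^2,\qquad
\sum_{i=1}^Nq_i(z,\mu)\ge\min_{a\ge0}\Big(-G_0a+\frac L2a^2\Big)=-\frac{G_0^2}{2L}.
\end{equation}

Suppose two $L$-strongly convex functions on a closed convex set differ by a $\beta$-Lipschitz function. Adding their quadratic growth inequalities shows that their minimizers are within $\beta/L$ of each other. Now $z+\hat d(z,\mu)$ minimizes over $y\in\cX$ the function
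\[
\mu_0g(y)+\Big(\sum_{j=0}^m\mu_j\nabla c_j(z)-Lz\Big)^Ty+\frac L2\|y\|^2.
\]
Hence $\hat d$ is continuous in $(z,\mu)$, and in particular every offer is a compact set. Applying the same fact to the blocks in $S$ gives
\begin{equation}\label{eq:stab}
\|M_S(x,\mu)-M_S(z,\mu)\|\le L\|x-z\|\qquad\text{if }x_i=z_i\text{ for all }i\in S.
\end{equation}

\noindent\textbf{2. Gr\"unbaum's inequality \cite{Grunbaum}.} A closed half-space that contains the centroid of a convex body contains at least a fraction $1/\mathrm e$ of its volume.

\medskip\noindent\textbf{3. Transactions.}

\begin{lemma}\label{lem:trans}
Step (L.3) is well defined. A transaction with slot $k$ has $k\le N$ and $\|s\|\le r_k$, and it decreases $F(z)$ by at least $\epsilon r_k/8$. At all times, $z\in\cX$ and $c_j(z)\le-\eta/4$ for $j\ge1$.
\end{lemma}
\begin{proof}
The last assertion holds initially by A4. Assume that it holds before a transaction.

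The set $W=\sum_i\conv v_i(\cO_i;z)$ is compact and convex, and $Q(\nu)=\min_{w\in W}\nu^Tw$. By the minimax theorem,
\[
\min_{w\in W}\max_{j\in J}w_j=\max_{\Sigma_J}Q\le-\tau.
\]
Write a minimizing $w$ as a sum of convex combinations, and let $d_i$ be the corresponding convex combination of points of $\cO_i$. Since each $v_{ij}$ is convex, $d$ satisfies \eqref{eq:dir}. Any $d$ satisfying \eqref{eq:dir} is nonzero. The submitting worker has $\bar e=e$, hence $\bar z=z$, so its label is $0$ by (L.1). Therefore $k\le N$.

Let $\theta=\min\{1/2,r_k/\|d\|\}$, so that $s=\theta d$, $\|s\|\le r_k$ and $z+s\in\cX$. For $j\in J$, strong convexity and $v_{ij}(0;z)=0$ give
\[
\sum_iv_{ij}(s_i;z)\le\theta\sum_iv_{ij}(d_i;z)-\theta(1-\theta)\frac L2\|d\|^2\le-\theta\Big(\tau+\frac L4\|d\|^2\Big).
\]
If $\theta=r_k/\|d\|$, the right side is at most $-r_k\sqrt{\tau L}=-\epsilon r_k/4$. If $\theta=1/2$, it is at most $-\epsilon^2/(32L)\le-\epsilon r_k/8$, because $r_k\le\epsilon/(4L)$.

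By the descent lemma, the left side bounds the change in $F$ when $j=0$, and the change in $c_j$ when $j\ge1$. So $F$ decreases as claimed, and the constraints in $J$ do not increase. For $j\notin J$, we have $c_j(z+s)\le-\eta/2+GR\le-\eta/4$.
\end{proof}

\noindent\textbf{4. Prices.}

\begin{lemma}\label{lem:price}
After every ledger operation, $Q(\mu)\ge-2\tau$. Each epoch contains at most $\Gamma$ price changes.
\end{lemma}
\begin{proof}
When (L.4) is reached, some $\nu^*\in\Sigma_J$ has $Q(\nu^*)>-\tau$. If $|J|=1$, then $\mu=\nu^*$ and no price change occurs. Otherwise, let $P=\{\nu\in\Sigma_J:Q(\nu)\ge-2\tau\}$, and measure volumes in the affine hull of $\Sigma_J$, whose dimension is at most $m$.

By \eqref{eq:q}, $Q\ge\sum_iq_i(z,\cdot)\ge-G_0^2/(2L)$. Put $\alpha=\epsilon^2/(8G_0^2)<1$. By concavity, for all $\nu\in\Sigma_J$,
\[
Q((1-\alpha)\nu^*+\alpha\nu)\ge-\tau-\alpha G_0^2/(2L)=-2\tau.
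\]
Thus $\vol P\ge\alpha^m\vol\Sigma_J$ at every price change. In particular, the centroid of $P$ exists and lies in $P$. Since $Q\equiv0$ after \textsc{Open}, the first assertion follows.

Within an epoch, $Q$ can only decrease, so $P$ can only shrink. At a price change, the current $P$ is closed and convex. It excludes the old price, which was the centroid of $P$ when that price was posted. By separation and Gr\"unbaum's inequality, the volume has since been multiplied by at most $1-1/\mathrm e$. The number of price changes in the epoch is therefore at most
\[
\frac{m\ln(8G_0^2/\epsilon^2)}{\ln(\mathrm e/(\mathrm e-1))}\le\Gamma.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\textbf{(a)} Let $\bar z_i$ denote worker $i$'s private copy of its own target, initially $x_i^0$. We claim that the following hold at all times.
\begin{description}
\item[(I1)] If $\kappa_i=0$, then $x_i=\bar z_i=z_i$.
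\item[(I2)] If $\kappa_i=k>0$, then $\cO_i=\{0\}$ and $x_i,\bar z_i\in\{z_i,z_i-s_i\}$, where $s$ is the move of the latest transaction with slot $k$.
\end{description}
They hold initially, and (S.1) and (S.2) preserve them. When worker $i$ submits, $x_i=\bar z_i$, so (L.1) preserves them. Step (L.2) enlarges $\cO_i$ only if $\bar e=e$, and in that case (L.1) has set $\kappa_i=0$.

Consider a transaction. If $s_i\ne0$, then $\cO_i\ne\{0\}$, so $\kappa_i=0$ beforehand by (I2). By (I1), both $x_i$ and $\bar z_i$ equal the old target, and (I2) holds for $i$ afterwards. If $s_i=0$, the target and label of $i$ do not change, and the transaction uses a slot different from $\kappa_i$. This proves the claim.

Grouping the blocks by label, we obtain
\begin{equation}\label{eq:close}
\|x-z\|^2\le\sum_{k=1}^Nr_k^2\le R^2.
\end{equation}
Each $x_i$ is a present or former value of $z_i$, so $x\in\cX$. By Lemma~\ref{lem:trans}, $z\in\cK$ and $c_j(x)\le-\eta/4+GR\le0$ for $j\ge1$.

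\medskip\noindent\textbf{(b)} All rounds below are $S$-rounds.

\smallskip\noindent\emph{Step 1: at most $B_t$ rounds contain a transaction.} Call a transaction \emph{large} if its slot is at most $t+1$. By Lemma~\ref{lem:trans} and A4, there are at most $8\Delta/(\epsilon r_{t+1})=B_t/2$ large transactions. It suffices to show that if round $n$ contains a transaction, then round $n$ or round $n-1$ contains a large one. This is clear for $n=1$, because the first transaction has slot $1$.

A positive label held by $i\in S$ at the start of a round is removed during that round. Indeed, $z_i$ cannot change while the label is held, by (I2). If the label has not been removed earlier, the complete pass of worker $i$ in that round reads this $z_i$ and removes the label in (L.1).

Now let $n\ge2$, and suppose that rounds $n-1$ and $n$ contain no large transaction. Consider the first transaction of round $n$. Every positive label then held in $S$ was assigned after round $n-1$ began, and so exceeds $t+1$. The $t$ workers outside $S$ hold at most $t$ of the labels $1,\dots,t+1$. One of these slots is therefore free, and the transaction is large. This is a contradiction.

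\smallskip\noindent\emph{Step 2: quiet rounds end at stationary points.} With full offers, call a round \emph{quiet} if it contains no transaction. With single offers, require also that it contain no price change.

At the end of a quiet round, every $i\in S$ satisfies $x_i=z_i$ and $\hat d_i(z,\mu)\in\cO_i$ for the current $z$ and $\mu$. The terms of $Q$ with $i\notin S$ are nonpositive, because $0\in\cO_i$. By Lemma~\ref{lem:price} and \eqref{eq:q},
\[
-2\tau\le Q(\mu)\le\sum_{i\in S}q_i(z,\mu)\le-\frac1{2L}\|M_S(z,\mu)\|^2.
\]
Hence $\|M_S(z,\mu)\|\le\epsilon/2$. By \eqref{eq:stab} and \eqref{eq:close}, $\|M_S(x,\mu)\|\le\epsilon/2+LR\le\epsilon$. If $j\ge1$ and $\mu_j>0$, then $j\in J$, so $c_j(x)>-\eta/2-GR>-\eta$. Thus $x$ is $(\epsilon,\eta)$-stationary for $S$.

\smallskip\noindent\emph{Step 3: counting.} For full offers, Steps 1 and 2 give the result. For single offers, the rounds without a transaction form at most $B_t+1$ runs of consecutive rounds. Each run lies within one epoch, so by Lemma~\ref{lem:price} at most $\Gamma$ of its rounds are not quiet. In total, at most $B_t+(B_t+1)\Gamma$ rounds are not quiet.

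\medskip\noindent\textbf{(c)} There are at most $8\Delta/(\epsilon r_N)$ transactions, so $z$ is eventually constant. From some time on, every write to $x_i$ has the final value $z_i$, so $x$ is eventually constant too. If $S$ is the set of live workers, there are infinitely many $S$-rounds, and (b) applies. \qed

\subsection{Proof of Corollary \ref{cor:kkt}}\label{app:kkt}

Let $(x^n,\mu^n)$ satisfy Definition~\ref{def:stat} for $S=\cN$, with tolerances tending to zero. By continuity of $\hat d$, every limit point $(x,\mu)$ satisfies $\hat d(x,\mu)=0$ and $\mu_jc_j(x)=0$ for $j\ge1$. If $\mu_0=0$, then $0\in\sum_{j\ge1}\mu_j\nabla c_j(x)+N_{\cX}(x)$, contrary to MFCQ. Hence $\mu_0>0$, and $x$ is a KKT point. Since $\cK\times\Sigma$ is compact, there is $\sigma>0$ such that every $\mu$ in Definition~\ref{def:stat} has $\mu_0\ge\sigma$ whenever $S=\cN$ and $\epsilon,\eta\le\sigma$.

\smallskip\noindent(a) Put $\lambda_j=\mu_j/\mu_0$. The complementarity bound is immediate. The proximal gradient mapping of the Lagrangian with stepsize $\mu_0/L$ has norm $\|M_{\cN}(x,\mu)\|/\mu_0\le\epsilon/\sigma$. The norm of this mapping is nonincreasing in the stepsize \cite[Theorem 10.9]{Beck}, so the same bound holds with stepsize $1/L$.

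\smallskip\noindent(b) At a restart, every worker has submitted in the current epoch, so all labels are zero and $x=z$. The point is $(\epsilon,\eta)$-stationary for $\cN$ by Step 2 above. The invariants (I1), (I2) and $c_j(z)\le-\eta/4$ survive the halving. The proof of Theorem~\ref{thm:main} therefore applies to each stage, which gives feasibility. If all workers are live, a stage ends no later than its first quiet $\cN$-round. So infinitely many points are recorded, with tolerances tending to zero, and the first paragraph applies. \qed

\subsection{Proof of Theorem \ref{thm:product}}\label{app:product}

For (a), each worker writes the projection of $p_i$ onto its own factor. We prove (b), writing $x_{-i}$ for the blocks other than $i$.

\smallskip\noindent\emph{Step 1: a missing corner.} We claim that there are $x^0\in\intr\cK$, indices $i\ne j$, and a point $p$ such that
\begin{equation}\label{eq:corner}
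(x_i^0,p_{-i})\in\cK,\qquad (x_j^0,p_{-j})\in\cK,\qquad p\notin\cK.
\end{equation}
Suppose not. For $x\in\intr\cK$, let $K_i(x)=\{\xi:(\xi,x_{-i})\in\cK\}$. Let $x,x'\in\intr\cK$ differ only in a block $j\ne i$, and let $\xi\in K_i(x)$. The choice $x^0=x$, $p=(\xi,x'_{-i})$ satisfies the first two conditions in \eqref{eq:corner}. Hence $p\in\cK$, that is, $\xi\in K_i(x')$. By symmetry, $K_i(x)=K_i(x')$.

The set $K_i(x)$ does not depend on $x_i$ either. It is thus locally constant on the connected set $\intr\cK$, and so equals a fixed closed set $K_i$. Taking closures in $\intr\cK\subseteq\prod_iK_i$ gives $\cK\subseteq\prod_iK_i$.

Conversely, let $y\in\prod_iK_i$, $x\in\intr\cK$ and $0<\theta<1$. Replace the blocks of $x$, one at a time, by $x_i+\theta(y_i-x_i)$. Each replacement moves an interior point part of the way toward a point of $\cK$, and so gives an interior point. Hence $x+\theta(y-x)\in\cK$. Letting $\theta\to1$ gives $y\in\cK$. So $\cK$ is a product, contrary to the hypothesis.

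\smallskip\noindent\emph{Step 2: each write makes little progress.} Let $x^*$ be the projection of $p$ onto $\cK$. Since $\|x^*-p\|=D$ and \eqref{eq:corner} is symmetric in $i$ and $j$, we may assume that $\|x_i^*-p_i\|\le D/\sqrt2$. Define
\[
\phi(\xi)=\min\{\|u-p_{-i}\|:(\xi,u)\in\cK\}.
\]
By \eqref{eq:corner}, $\phi(x_i^0)=0$.

Consider any moment at which $x_i=\xi$ and worker $i$ has a pending write of $\xi'$. Continue the execution by stopping worker $i$ and scheduling the others cyclically. By $\eta$-accuracy, they reach a point $(\xi,u)$ with $\|u-p_{-i}\|\le\phi(\xi)+\eta$. Appending one step of worker $i$ to this finite schedule produces $(\xi',u)$, which must be feasible. Therefore
\begin{equation}\label{eq:phi}
\phi(\xi')\le\phi(\xi)+\eta.
\end{equation}

On the other hand, if $x\in\cK$ and $\|x-x^*\|\le\eta$, then
\[
D\le\|x_i-p_i\|+\phi(x_i)\le D/\sqrt2+\eta+\phi(x_i),
\]
so $\phi(x_i)\ge D/4-\eta$. By \eqref{eq:phi}, worker $i$ has then made at least $D/(4\eta)-1$ writes.

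If the method were $\eta$-accurate for every $\eta>0$, then \eqref{eq:phi} would give $\phi(x_i)=0$ at all times. In that case $x$ would never come within $D/8$ of $x^*$, a contradiction. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Replacing each function $c(x)$ by $(G^2/L)\,c(Lx/G)$ reduces the statement to the case $G=L=1$. So assume that $\epsilon\le1/(50t)$, $\eta\le1/4$ and $\Delta\ge300t\epsilon$, and put
\[
\ell=\frac{\Delta}{30\,t\epsilon}-4\ge6.
\]

\noindent\emph{Step 1: the instance.} The blocks are a scalar $w$ and $t$ pairs of scalars $u_k,u_k'$. Take $\cX_i=\R$ and $g_i=0$, and write $y_k=(u_k+u'_k)/4$. Define
\[
h(a,b)=\frac{a+b-\omega(a-b)}2,\qquad
\omega(s)=\begin{cases}(1+s^2)/2,&|s|\le1,\\ |s|,&|s|\ge1.\end{cases}
\]
Then $\min\{a,b\}-1/4\le h(a,b)\le\min\{a,b\}$. The gradient of $h$ is $1$-Lipschitz, and its two components are nonnegative with sum $1$. Moreover, $\partial_ah>0$ only if $a<b+1$, and $\partial_bh>0$ only if $b<a+1$.

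The objective is $f=-\epsilon\,(30\sum_ky_k+2w)$, and the constraints are
\begin{align*}
\text{gate }k:&\quad h(\ell-y_k,\,y_{k+1})\le0, && k=1,\dots,t-1,\\
\text{cap }k:&\quad y_k-\ell-3\le0, && k=1,\dots,t,\\
\text{budget}:&\quad \beta(x)\triangleq\frac w2+\frac1{\sqrt t}\sum_ky_k\le0.
\end{align*}
All gradients have norm at most $1$ and are $1$-Lipschitz. The starting point is $w=0$, $u_k=u_k'=-2$. There every $y_k$ equals $-1$, every constraint value is at most $-1$, and $f=30\epsilon t$. On $\cK$, the budget and the caps give
\[
f\ge-\epsilon\Big(30-\frac4{\sqrt t}\Big)\sum_ky_k\ge-30\epsilon t(\ell+3).
\]
The initial gap is thus at most $30\epsilon t(\ell+4)=\Delta$, and Assumption A holds.

On $\cK$, gate $k$ shows that $y_{k+1}>1/4$ implies $y_k\ge\ell-1/4$. By induction,
\begin{equation}\label{eq:one}
\text{at most one }y_k\text{ lies in }I=(1/4,\ \ell-1/4).
\end{equation}

\noindent\emph{Step 2: stationary points.} Let $S$ contain the owner of $w$ and at least one worker of each pair, and let $x$ be $(\epsilon,\eta)$-stationary for $S$. We claim that
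\begin{equation}\label{eq:char}
\beta(x)\ge-\eta\qquad\text{and}\qquad y_k>\ell+2\quad\text{for all }k.
\end{equation}
Call a constraint \emph{nearly active} if its value is at least $-\eta$. Stationarity is contradicted by any direction $\dot x$ supported on $S$ along which $f$ and all nearly active constraints have derivative less than $-\epsilon\|\dot x\|$. We may prescribe $\dot w$ and the $\dot y_k$ freely, by moving one member of each pair that belongs to $S$. Then $\|\dot x\|^2=\dot w^2+16\sum_k\dot y_k^2$.

Let $\rho=1/(2t)\ge25\epsilon$. Set $\dot y_k=\rho$ if $|y_k-\ell|\le5/4$, and $\dot y_k=-\rho$ otherwise. A nearly active cap then has derivative $-\rho$.

Consider a nearly active gate $k$, with $a=\ell-y_k$ and $b=y_{k+1}$. Here $|\min\{a,b\}|\le1/4$. If $\partial_ah>0$, then $|a|\le5/4$, so $\dot a=-\rho$. If $\partial_bh>0$, then $|b|\le5/4$, so $\dot b=-\rho$. Hence the gate also has derivative $-\rho$.

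Suppose that $\beta(x)<-\eta$, and take $\dot w=20$. The derivative of $f$ is at most $-\epsilon(40-15)=-25\epsilon$, while $\|\dot x\|\le21$. This contradicts stationarity.

Suppose next that some $y_k\le\ell+2$, and let $k$ be the least such index. Neither cap $k$ nor gate $k-1$ (if it exists) is nearly active. Change $\dot y_k$ to $1$, which cannot increase the derivative of gate $k$, and take $\dot w=-4$. Now $\sum_l\dot y_l\in[1/2,3/2]$. The budget has derivative at most $-1/2\le-25\epsilon$, and $f$ has derivative at most $-\epsilon(15-8)=-7\epsilon$. Since $\|\dot x\|\le6$, this again contradicts stationarity. The claim \eqref{eq:char} follows.

\smallskip\noindent\emph{Step 3: the schedule.} Run the workers in round-robin order. Stop a member of a pair when it has a pending write that would increase its variable by more than $8\eta/\sqrt t$, unless its partner is already stopped. Let $b\le t$ be the total number of workers stopped. The set $S$ of live workers is as in Step 2.

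By resilience, $x$ is stationary for $S$ at some moment after the last stop. At that moment $\beta(x)\ge-\eta$, by \eqref{eq:char}. If $b\ge1$, appending the $b$ pending writes to the schedule would increase $\beta$ by more than
\[
b\cdot\frac{8\eta}{\sqrt t}\cdot\frac1{4\sqrt t}=\frac{2b\eta}{t}.
\]
Feasibility therefore forces $b<t/2$.

\smallskip\noindent\emph{Step 4: counting cycles.} In more than $t/2$ pairs, no worker is ever stopped. For such a pair $k$, each write increases $y_k$ by at most $2\eta/\sqrt t$. So within one cycle $y_k$ increases by at most $\zeta=4\eta/\sqrt t\le1$.

Let $T$ be the first cycle in which $x$ is stationary for $S$. Then $y_k=-1$ at the start of cycle $1$, and $y_k>\ell+1$ at the start of cycle $T$, by \eqref{eq:char}. Consequently, at least $(\ell-1/2)/\zeta-1\ge(\ell-3/2)/\zeta$ of the first $T$ cycles start with $y_k\in I$. By \eqref{eq:one}, these sets of cycles are disjoint for different $k$. Finally, $\Delta\ge300t\epsilon$ gives $\ell-3/2\ge3\Delta/(200\,t\epsilon)$. Therefore
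\[
T\ \ge\ \frac t2\cdot\frac{3\Delta}{200\,t\epsilon}\cdot\frac{\sqrt t}{4\eta}\ \ge\ \frac{\sqrt t\,\Delta}{600\,\epsilon\eta},
\]
which is the stated bound. \qed

\end{document}
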